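# Sharp Limits to Borrowed Strength in High-Dimensional Scans of a Two-Component Normal Mixture

Claude

*Autonomous unpublished manuscript*

Borrowed strength scan analysis fits mixture components to a pooled sample and then searches for regions with unusual mixing coefficients. We determine how much pooling can contribute when the features are high dimensional. The model has $N$ independent $d$-variate observations in $I$ disjoint regions, normal components with means $\pm\Delta u$ and identity covariance, a balanced background, and a fixed number of anomalous regions. We assume that $I\to\infty$, $\log I=o(d)$, $\theta=N\Delta^4/d$ is of order 1, and $N/d$ grows fast enough ($N\ge d^{5/3}$ suffices).

One formula gives the minimax detection boundary, with its exact constant, uniformly through the spectral transition at $\theta=1$. For one anomalous region and fixed $\theta$, the required squared signal-to-noise ratio is $2\{(1-\theta)d\log I\}^{1/2}$ below the transition, $(9d\log^2 I)^{1/3}$ at it, and $2\theta\log I/(\theta-1)$ above it. A resolvent scan attains the boundary adaptively if $\log\log N=o(\log I)$. When $N\ge d^2$, profile likelihood with components fitted to an independent background sample misses the boundary at the transition, and below it needs a signal of order at least $d\log I$.

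KEY WORDS: Borrowed strength; Detection boundary; Minimax testing; Mixture models; Phase transition; Profile likelihood; Spatial scan analysis.

Priebe and Chen (2001), following Priebe (1996), searched an image for regions of interest (ROI) by borrowed strength profile likelihood (BSPL). Mixture components are estimated once from all the data, and each scan region supplies only its own mixing coefficients. They compared estimators by mean squared error, expecting better estimates to give more powerful tests. They also remarked that multivariate features pose little difficulty, because the dimension affects only the pooled fit.

We ask how much power any method can borrow in that situation. Consider two components separated along an unknown direction $u\in\mathbb R^d$, and one ROI whose standardized mean has squared length $s$. If $u$ is known, detection requires $s\approx2\log I$. A chi-squared scan, which learns nothing about $u$, requires $s\approx2(d\log I)^{1/2}$. We locate the best possible test between these benchmarks. Pooling helps even when the pooled sample is too small to estimate $u$, but a single fitted direction is then much worse than no fit.

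Detection in one of many unrelated high-dimensional channels was studied by Ingster and Lepski (2003). The transition at $\theta=1$ is that of Baik, Ben Arous, and Péché (2005); see Paul (2007) for eigenvectors and Banks et al. (2018) for mixtures. Azar and Nadler (2024) and Lee, Shekhar, and Kim (2026) established benefits of unlabeled data in sparse classification and kernel testing.

The closest earlier result is that of Lelarge and Miolane (2019), who found the Bayes risk of semisupervised classification in our mixture when a fixed fraction of the labels is known. Our Equation (3) is the small-separation form of their fixed-point equations. Their limit determines information only to within $o(d)$. A scan needs accuracy $o(\log I)$, with $I$ growing arbitrarily slowly and a vanishing fraction of informative observations. Finer results exist for the related spherical spin glass, both in a weak external field (Baik et al. 2021) and near criticality (Johnstone et al. 2021). They do not treat the mixture likelihood or the scan problem. To our knowledge, the boundary obtained here is new.

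Section 1 describes the model and the tests. Section 2 states the boundary and compares it with profile likelihood. Section 3 gives an example, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 1. MIXTURE MODEL AND SCAN STATISTICS

### 1.1 The Test of Nonhomogeneity

Each of $I$ disjoint regions contains $n$ observations, and $N=nI$. The observations $\xi^i_j$ are independent, with density in region $i$

$$\alpha^i(\xi)=\lambda^i\phi(\xi-\Delta u)+(1-\lambda^i)\phi(\xi+\Delta u).\tag{1}$$

Here $\phi$ is the standard normal density on $\mathbb R^d$ and $u$ is an unknown unit vector. Equivalently, $\xi=\Delta eu+Z$, with a hidden label $e=\pm1$ and standard normal $Z$.

Under the null law $P_{0,u}$, every $\lambda^i$ is $1/2$. Under $P_{A,u}$, the regions in a set $A$ have $\lambda^i=(1+\delta)/2$, where $0<\delta\le1$. The alternative is that this holds for an unknown set of $k$ regions, with $k$ fixed and known. The *risk* of a test is

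$$\sup_uP_{0,u}(\text{reject})+\sup_{u,\,|A|=k}P_{A,u}(\text{accept}).$$

A sequence of tests is *powerless* if its risk is at least $1-o(1)$.

Put

$$\theta=N\Delta^4/d,\qquad s=kn\delta^2\Delta^2,\qquad L=k\log I.$$

These measure the strength of the pooled sample, the total signal, and the size of the search. Throughout, $\theta$ stays in a compact subset of $(0,\infty)$, and

$$I\to\infty,\qquad L=o(d),\qquad (d/N)^{1/2}=o\{|1-\theta|+(L/d)^{1/3}\}.\tag{2}$$

If $\theta$ stays away from 1, the last condition says only that $N/d\to\infty$. It always holds when $N\ge d^{5/3}$.

### 1.2 Profile Rules

Suppose that two normal components with a common covariance have been fitted. The profile likelihood for $\lambda^i$ then uses each observation only through its projection on the fitted discriminant direction. The same is true of any distance between the resulting regional density estimates.

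Accordingly, a *profile rule* receives an independent sample of $N$ observations from $P_{0,u}$ and computes any unit vector $\hat v$ from it. Its decision is an arbitrary function of that sample and the projections $\hat v'\xi^i_j$. This class includes BSPL with such a fit made in advance, under either the squared error or the integrated squared error distance of Priebe and Chen.

### 1.3 The Resolvent Scan

Our test uses no additional sample. Let

$$S=\sum_{i,j}(\xi^i_j-\bar\xi^i)(\xi^i_j-\bar\xi^i)'$$

be the within-region scatter matrix. Let $Y_A$ be the mean of the observations in $A$ minus the mean of the others, divided by $\{1/(|A|n)+1/(N-|A|n)\}^{1/2}$. In matrix expressions, a scalar denotes that multiple of the identity.

Fix $0<\epsilon\le1/20$. Let $\mathcal B$ consist of the matrices

$$B=ax\{\lambda_{\max}(S)+x-S\}^{-1},\qquad a=(1-\epsilon)^i,\quad x=(1-\epsilon)^j,$$

for integers $1\le i\le\log^2N$ and $|j|\le\log^2N$. Each satisfies $0\preceq B\preceq1-\epsilon$. Define

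$$T_A(B)=\tfrac12\{Y_A'BY_A+\log\det(1-B)\}.$$

The *resolvent scan* rejects when $T_A(B)>(1+\epsilon)L$ for some $B\in\mathcal B$ and some $A$ of size $k$. Large $x$ gives a chi-squared scan, and small $x$ gives projection on the leading principal component.

## 2. COMPARISONS

### 2.1 The Detection Boundary

For $t\ge0$, let $q(t)$ be the largest root in $[0,1)$ of

$$\frac q{1-q}=\theta q+\frac td.\tag{3}$$

Define $K$ and the boundary $s^*$ by

$$K(s)=\frac12\int_0^sq(t)\,dt,\qquad K(s^*)=L.\tag{4}$$

**Theorem 1.** Assume (2) and fix $0<\eta<1$. If $s\le(1-\eta)s^*$, every test is powerless, even if $\Delta$ and $\delta$ are known.

**Theorem 2.** Assume (2) and $\log\log N=o(L)$, and fix $0<\eta<1$. If $s\ge(1+\eta)s^*$, the risk of the resolvent scan with $\epsilon=\eta/20$ tends to 0.

*Proof.* See Appendix A.5.

**Corollary 1.** Assume (2), and let $\tau=(\theta-1)(d/L)^{1/3}$. Then

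$$s^*\sim\begin{cases}2\{(1-\theta)dL\}^{1/2},&\tau\to-\infty,\\ (9dL^2)^{1/3},&\tau\to0,\\ 2\theta L/(\theta-1),&\tau\to+\infty.\end{cases}$$

*Proof.* See Appendix A.1.

Below the transition, pooling thus improves on the chi-squared scan by exactly the factor $(1-\theta)^{1/2}$. The corollary also shows when separate ROI help one another. The required signal per region, $s^*/k$, is proportional to $k^{-1/2}$ below the transition and to $k^{-1/3}$ at it. Above the transition it does not depend on $k$, to first order.

The theorems rest on two propositions. Let $P_0$ and $P_A$ denote the laws with $u$ uniform on the sphere, and put $s_A=|A|n\delta^2\Delta^2$.

**Proposition 1.** Assume (2). If $|A|\le k$ and $s_A\le s^*$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_A\|P_0)\le K(s_A)+o(L)$.

*Proof.* See Appendix A.2.

**Proposition 2.** Assume (2), and let $1\le|A|\le k$.

1. For any selection of $B\in\mathcal B$ as a function of $S$,
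$$P_{0,u}\{T_A(B)\ge t\}\le e^{-t+o(L)}+2e^{-3L},$$
uniformly in $t$, $u$, and the selection.
2. If $s_A\ge s_1$ and $s_1\asymp s^*$, there is a selection for which $P_{A,u}\{T_A(B)\ge(1-9\epsilon)K(s_1)\}\to1$, uniformly in $u$.

*Proof.* See Appendixes A.3 and A.4.

### 2.2 Comparison With Profile Rules

**Theorem 3.** Assume (2) and $N\ge d^2$.

1. If $\limsup\theta<1$ and $s=o(dL)$, every profile rule is powerless.
2. If $\theta=1$ and $s=o(d^{1/3}L)$, every profile rule is powerless.
3. If $\liminf\theta>1$ and $s\ge(1+\eta)s^*$ for a fixed $\eta>0$, some profile rule has risk tending to 0.

*Proof.* See Appendix A.6.

Committing to one fitted direction therefore costs a factor of order at least $(dL)^{1/2}$ below the transition and $L^{1/3}$ at it. For fixed $\theta>1$ it costs nothing to first order.

## 3. EXAMPLE

Take $I=d$ regions of size $n=d^2$, one ROI, and fixed $\theta$. Then $s=\sqrt\theta\,d\delta^2$, and all the growth conditions above hold. The boundary is as follows.

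| Pooled strength | Smallest detectable $\delta^2$, to first order | Profile rules |
|---|---|---|
| $\theta<1$ | $2\{(1-\theta)\log d/(\theta d)\}^{1/2}$ | Powerless even at $\delta=1$ |
| $\theta=1$ | $(3\log d/d)^{2/3}$ | Powerless if $\delta^2=o(d^{-2/3}\log d)$ |
| $\theta>1$ | $2\sqrt\theta\log d/\{(\theta-1)d\}$ | Can attain the boundary |

In the first row, every profile rule overlooks a region drawn entirely from one component. The resolvent scan detects a vanishing change in its mixing coefficient.

## 4. DISCUSSION

In model (1), the multivariate remark of Priebe and Chen has a precise range of validity. For fixed $\theta>1$, a fitted direction is enough, and no method improves on it to first order. For fixed $\theta\le1$, the uncertainty about that direction must be carried into the regional statistic, and a resolvent does so optimally.

The lower bound applies to any larger model that contains (1). We have proved that it is attained only for two components, a balanced background, known covariance, independent observations, and disjoint regions. We have not treated $N$ proportional to $d$. Theorem 3 concerns components fitted to an independent sample; a fit to the scanned image itself is covered only by Theorem 1.

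## APPENDIX: PROOFS

Constants $c,C$ are positive and may change from line to line. "With high probability" means with probability tending to 1.

### A.1 Properties of the Boundary and Proof of Corollary 1

The inverse of $q$ is convex and increasing. Hence $q$ is concave and increasing, with $q(0)=(1-1/\theta)_+$. It follows that $K$ is convex and

$$sq(s)/4\le K(s)\le sq(s)/2.\tag{A.1}$$

In particular $s^*\ge2L$, and $K(s)\asymp L$ when $s\asymp s^*$. Since $q/(1-q)\ge t/d$ and $L=o(d)$, we also have $s^*=o(d)$.

Let

$$r_b(t)=\{b+(b^2+4\theta t/d)^{1/2}\}/(2\theta),$$

the largest root of $\theta r^2-br=t/d$. Equation (3) says that $q(t)=r_b(t)$ with $b=\theta-1-t/d$. Put

$$\gamma=|1-\theta|+(s^*/d)^{1/2}.$$

Then $q(s^*)\le C\gamma$, so $L\le Cs^*\gamma\le Cd\gamma^3$. Together with (2), this gives

$$d\gamma^3\to\infty,\qquad\Delta^2=o(\gamma),\qquad s^*/d=o(\gamma).\tag{A.2}$$

Suppose that $b=\theta-1+o(\gamma)$. For $t\asymp s^*$,

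$$\partial_b\log r_b(t)=(b^2+4\theta t/d)^{-1/2}=O(1/\gamma),$$

so $r_b(t)\sim q(t)$. For fixed small $\kappa$, the interval $[0,\kappa s^*]$ contributes $O(\kappa L)$ to the integral of either function. Therefore

$$s^*r_b(s^*)\asymp L,\qquad\int_0^sr_b(t)\,dt=2K(s)+o(L)\quad(s\le s^*).\tag{A.3}$$

For Corollary 1, take $s$ of the order of the claimed value.

- If $\tau\to-\infty$, then $s/d=o\{(1-\theta)^2\}$. Thus $q(t)\sim t/\{d(1-\theta)\}$ for $t\le s$, and $K(s)\sim s^2/\{4d(1-\theta)\}$.
- If $\tau\to0$, then $q(t)=(t/d)^{1/2}+o\{(s/d)^{1/2}\}$ for $t\le s$, and $K(s)\sim s^{3/2}/(3\sqrt d)$.
- If $\tau\to\infty$, then $s/d=o\{(\theta-1)^2\}$, and $K(s)\sim s(1-1/\theta)/2$.

Solving $K(s)=L$ proves the corollary. ∎

### A.2 Proof of Proposition 1

Number the observations $\xi_1,\dots,\xi_N$, beginning with the $p_1=|A|n$ observations in $A$. Let $Q_p$ be the law under which $u$ is uniform, the first $p$ labels have mean $\delta$, and the rest have mean 0. Thus $Q_0=P_0$ and $Q_{p_1}=P_A$. We use stages $p\le2p_1$. Put $h=\delta^2\Delta^2$, so that $t=ph\le2s^*$.

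At a given stage, $\langle\cdot\rangle$ denotes posterior expectation. Let $(x^0,e^0)$ be the true direction and labels, and let $(x^a,e^a)$, $a\ge1$, be independent posterior draws. Given the data, all these pairs are independent and identically distributed. Define

$$R_{ab}=(x^a)'x^b,\qquad m=\langle x\rangle,\qquad M=\langle xx'\rangle,$$

$$a_p=E|m|^2,\qquad U=ER_{01}^2=E\operatorname{tr}M^2,\qquad\ell_p=E\|M\|,$$

where $\|\cdot\|$ is the operator norm. Since $mm'\preceq M$ and $\operatorname{tr}M=1$, both $a_p$ and $U$ are at most $\ell_p$.

We begin with a cavity expansion of the kind used by Talagrand (2011) and El Alaoui and Jordan (2018).

**Lemma 1.** Fix an observation $j$ whose label has mean $\delta_j$, and write $e^a=e^a_j$. Let $\Phi$ be a fixed polynomial in the $R_{ab}$, $a\ne b$. If $\delta_j=0$, or if $\Phi$ has no constant term, then

$$E(e^0e^1\Phi)=\delta_j^2E\Phi+\Delta^2E(R_{01}\Phi)+O\{(\delta_j^2\Delta^2+\Delta^4)U\}.$$

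If $\delta_j=0$, then also $E(e^0e^1e^2e^3)=O(\Delta^4U)$.

*Proof of the Lemma.* Replace $\xi_j$ by $\sqrt\sigma\,e^0u+Z_j$, where $0\le\sigma\le\Delta^2$, and write $E_\sigma$ for expectation in this experiment. Put $G_{ab}=e^ae^bR_{ab}$. For a bounded function $F$ of the draws $0,\dots,r$, Gaussian integration by parts gives

$$\frac{d}{d\sigma}E_\sigma F=E_\sigma\Big[F\Big\{\sum_{a<b\le r}G_{ab}-r\sum_{a\le r}G_{a,r+1}+\frac{r(r+1)}2G_{r+1,r+2}\Big\}\Big].$$

Apply this twice and use Cauchy–Schwarz. The second derivative is $O(E_\sigma R_{01}^2)$. By Jensen's inequality $E_\sigma R_{01}^2\le U$, because the modified observation is a noisier version of the original.

At $\sigma=0$, the $e^a$ are independent with mean $\delta_j$ and are independent of the $x^a$. For $F=e^0e^1\Phi$, the value at 0 is therefore $\delta_j^2E_0\Phi$. The derivative at 0 is $E_0(R_{01}\Phi)+O(\delta_j^2U)$: every term except the one from $G_{01}$ carries a factor $\delta_j^2$, and a polynomial without constant term is bounded by $C\sum|R_{ab}|$.

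The derivative formula also shows that, for a polynomial without constant term, replacing $E_0$ by $E$ costs $O(\Delta^2U)$. Taylor's theorem proves the first claim. For $F=e^0e^1e^2e^3$ and $\delta_j=0$, the value and first derivative both vanish at 0. ∎

*Step 1: Integration by parts on the sphere.* Given the data and the labels, $x$ has density proportional to $\exp(\Delta\sum_je_j\xi_j'x)$ on the sphere. The tangent field $(1-xx')Mx$ has divergence $1-d\,x'Mx$. Hence

$$d\operatorname{tr}M^2-1=\Delta\sum_j\langle e_j\xi_j'(1-xx')Mx\rangle.$$

Take expectations and replace the posterior draw by the truth. The projection removes the signal from $\xi_j$, so

$$dU-1=\Delta\sum_jE\{e_j^0Z_j'(1-uu')Mu\}.$$

The derivative of $M$ in coordinate $i$ of $Z_j$ is $\Delta(\langle e_jx_ixx'\rangle-\langle e_jx_i\rangle M)$. Gaussian integration by parts therefore gives

$$dU-1=\Delta^2\sum_jE(e_j^0e_j^1\Phi),\qquad\Phi=R_{01}-R_{01}^3-R_{12}R_{02}+R_{01}R_{02}^2.$$

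Both $ER_{01}^3=E|\langle x^{\otimes3}\rangle|^2$ and $E(R_{12}R_{02})=E(m'Mm)$ are nonnegative, so $E\Phi\le a_p+U$. Also $E(R_{01}^2R_{02}^2)\le ER_{01}^4$, so $E(R_{01}\Phi)\le U-E\operatorname{tr}M^3$. Lemma 1 and $N\Delta^4=d\theta$ now yield

$$\theta E\operatorname{tr}M^3\le(\theta-1+C\Delta^2+t/d)U+(1+ta_p)/d.\tag{A.4}$$

*Step 2: The smaller eigenvalues of $M$.* Write $e=e_{p+1}$, and use subscripts for stages. Changing the prior of this label gives

$$\frac{dQ_{p+1}}{dQ_p}=1+\delta\langle e\rangle_p,\qquad m_{p+1}-m_p=\frac{\delta\operatorname{cov}_p(x,e)}{1+\delta\langle e\rangle_p}.$$

Given $u$, the law of the unordered pair $\{\xi_{p+1},-\xi_{p+1}\}$ does not depend on the mean of its label. Under $Q_{p+1}$, then, $m_p$ is the conditional mean of $u$ after the sign of $\xi_{p+1}$ is erased. By orthogonality,

$$a_{p+1}-a_p=E_{p+1}|m_{p+1}-m_p|^2\ge\tfrac12\delta^2E_p|\operatorname{cov}_p(x,e)|^2.$$

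We have $|\operatorname{cov}(x,e)|^2=\langle e^0e^1(R_{01}-R_{03}-R_{12}+R_{23})\rangle$. By Lemma 1, its expectation is $\Delta^2E\operatorname{tr}(M-mm')^2+O(\Delta^4U)$. Interlacing gives $\operatorname{tr}M^2\le\|M\|^2+\operatorname{tr}(M-mm')^2$. With $D_p=(a_{p+1}-a_p)/h\ge0$, we conclude that

$$U\le(1+C\Delta^2)(E\|M\|^2+2D_p).\tag{A.5}$$

*Step 3: A closed inequality.* Let $b_0=\theta-1+C\Delta^2+2s^*/d$, with $C$ from (A.4). Set $b=b_0$ if $b_0\le0$, and $b=(1+C\Delta^2)b_0$ otherwise, with $C$ from (A.5). By (A.2), $b=\theta-1+o(\gamma)$. In either case $b_0U\le bE\|M\|^2+2|b|D_p$.

Since $E\operatorname{tr}M^3\ge E\|M\|^3\ge\ell_pE\|M\|^2$, (A.4) implies

$$(\theta\ell_p-b)E\|M\|^2\le(1+t\ell_p)/d+2|b|D_p.$$

The right side is positive and $E\|M\|^2\ge\ell_p^2$. Therefore

$$\ell_p(\theta\ell_p^2-b\ell_p-t/d)\le1/d+2|b|D_p.$$

Suppose that $v=\ell_p-r_b(t)>0$. The left side equals $\ell_pv\{\theta v+2\theta r_b(t)-b\}$, which is at least $v^2(\theta v+|b|)$. Consequently either $v^2\le4D_p$ or $v\le v_0$, where $v_0^2(\theta v_0+|b|)=2/d$. Thus

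$$\ell_p\le r_b(ph)+v_0+2\sqrt{D_p}.\tag{A.6}$$

At $r=r_b(s^*)$ we have $r^2(\theta r+|b|)\ge rs^*/d\asymp L/d$. Hence $v_0=o\{r_b(s^*)\}$ and $s^*v_0=o(L)$.

*Step 4: Summation.* We first show that $s_Aa_{p_1}=O(L)$. This follows from (A.3) and the concavity of $r_b$ if $a_{p_1}\le2\{r_b(2s^*)+v_0\}$. Otherwise, since $a_p$ increases and $a_p\le\ell_p$, (A.6) gives

$$a_{p+1}\ge a_p+ha_p^2/16\qquad(p_1\le p<2p_1).$$

As $ha_p\le1$, this implies $1/a_p-1/a_{p+1}\ge h/17$. Summing gives $s_Aa_{p_1}\le17$, as required.

Now (A.6), Cauchy–Schwarz, and (A.3) give

$$\sum_{p<p_1}h\ell_p\le\int_0^{s_A}r_b(t)\,dt+s_Av_0+2(s_Aa_{p_1})^{1/2}=2K(s_A)+o(L).\tag{A.7}$$

Put $z_p=\delta\langle e_{p+1}\rangle_p$. This variable is symmetric under $Q_p$. It does not depend on the signs of $\xi_{p+2},\dots,\xi_N$, so for $p<p_1$ it has the same law under $Q_{p_1}$ as under $Q_{p+1}$. Hence

$$\mathrm{KL}(P_A\|P_0)=\sum_{p<p_1}E_p\{(1+z_p)\log(1+z_p)\}\le\sum_{p<p_1}E_p(z_p^2/2+z_p^4).$$

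By Lemma 1, each term on the right is at most $\{1+O(\Delta^2)\}h\ell_p/2$. The proposition follows from (A.7). ∎

### A.3 A Resolvent Lemma

For $z>2$, let $\rho=\rho(z)\in(0,1)$ solve $\rho+1/\rho=z$. We need estimates that hold however slowly $d\gamma^3$ diverges, so we give a proof. It adapts the quadratic form method of Ramírez, Rider, and Virág (2011) and Bloemendal and Virág (2013).

**Lemma 2.** Let $S_0$ be a $d\times d$ standard Wishart matrix with $\nu$ degrees of freedom, and let $y$ be an independent unit vector. Put

$$W_0=\frac{S_0-\nu-d}{\sqrt{\nu d}},\qquad f(z)=y'(z-W_0)^{-1}y,\qquad\bar f(z)=d^{-1}\operatorname{tr}(z-W_0)^{-1}.$$

Suppose that $\gamma$ is bounded, $d\gamma^3\to\infty$, and $d/\nu=o(\gamma^2)$. Fix $0<c<C$. Then $\lambda_{\max}(W_0)<2+c\gamma^2$ with high probability. Uniformly for $c\gamma^2\le z-2\le C\gamma^2$, both $f$ and $\bar f$ equal $\rho+o_P(\gamma)$, and both have derivative $\{1+o_P(1)\}\rho'$.

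*Proof of the Lemma.* Fix a sequence $z$ in the stated range, so that $1-\rho\asymp\gamma$. Take $y$ as the first basis vector. Bidiagonalization (Dumitriu and Edelman 2002) fixes this vector and gives

$$v'S_0v=\sum_{j=1}^d(\chi_jv_j+\tilde\chi_jv_{j+1})^2,$$

with independent chi variables having $\nu-j+1$ and $d-j$ degrees of freedom. Define

$$c_j=\frac{\chi_j\tilde\chi_j}{\sqrt{\nu d}},\qquad\pi_j=2-c_j-c_{j-1}+\frac{\nu+d-\chi_j^2-\tilde\chi_{j-1}^2}{\sqrt{\nu d}},$$

with the conventions $c_0=1$ and $\tilde\chi_0^2=d$. Expanding the squares gives $v'(z-W_0)v=(1+\sqrt{d/\nu})v_1^2+\mathcal E(v)$, where

$$\mathcal E(v)=\sum_{j<d}c_j(v_{j+1}-v_j)^2+\sum_{j\le d}(z-2+\pi_j)v_j^2.$$

A chi variable with $r\ge1$ degrees of freedom has mean between $\sqrt{r-1}$ and $\sqrt r$, and central moments bounded uniformly in $r$. Consequently

$$1-(j+1)/d\le Ec_j\le1-j/(2d),\qquad j/(2d)\le E\pi_j\le Cj/d.$$

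After centering, $c_j$ and $\pi_j$ have $L^8$ norms $O(d^{-1/2})$. The pairs $(c_j,\pi_j)$ form a 1-dependent sequence.

When $z-W_0$ is positive definite, $1/f(z)$ is the minimum of its quadratic form subject to $v_1=1$. We prove positive definiteness and

$$\min_{v_1=1}\mathcal E(v)=1/\rho-1+o_P(\gamma).\tag{A.8}$$

For the upper bound, take $v_j=\rho^{j-1}$. Then $\mathcal E(v)$ has mean at most $1/\rho-1+C/(d\gamma^2)$ and variance $O\{1/(d\gamma)\}$. Both errors are negligible because $d\gamma^3\to\infty$.

For the lower bound, fix a small $\kappa\le1/10$. Let $l=\lceil1/\gamma\rceil$, and let $J$ be the first multiple of $l$ above $d^{3/4}$. The eighth moment bounds show that, with high probability, $c_j\ge1-\kappa$ for all $j\le J$ and $\pi_j\ge0$ for all $j>J$.

Divide $1,\dots,J$ into blocks $il<j\le(i+1)l$. Let $V_i$ be the largest absolute partial sum of $\pi_j-E\pi_j$ within block $i$, and put $H_i=\gamma^2+il/d$. Doob's inequality, applied separately to odd and even indices, gives $EV_i^4\le C(l/d)^2$. Therefore

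$$P(V_i>\kappa\sqrt{H_i}\text{ for some }i)\le C\kappa^{-4}\sum_{i\ge0}(d\gamma^2/l+i)^{-2}\to0.$$

Outside this event, summation by parts within block $i$ gives

$$\Big|\sum_j(\pi_j-E\pi_j)v_j^2\Big|\le V_i(\gamma|v|^2+4|v||\nabla v|)\le\kappa|\nabla v|^2+5\kappa H_i|v|^2,$$

where the norms and first differences $\nabla v$ are restricted to the block. The mean $E\pi_j$ absorbs the term $5\kappa il/d$. Hence, for all $v$,

$$\mathcal E(v)\ge(1-C\kappa)F(v)+(z-2)\sum_{j>J}v_j^2,$$

$$F(v)=\sum_{j<J}(v_{j+1}-v_j)^2+(z-2)\sum_{j\le J}v_j^2.$$

This proves positive definiteness, and with it the claim about $\lambda_{\max}$. Next,

$$(v_{j+1}-v_j)^2+(z-2)v_j^2=(1/\rho-1)(v_j^2-v_{j+1}^2)+(v_{j+1}-\rho v_j)^2/\rho.$$

Some $j_0\le J$ has $v_{j_0}^2\le F(v)/\{(z-2)J\}$. Sum the identity over $j<j_0$, with $v_1=1$. This gives $F(v)\ge(1/\rho-1)\{1-O(1/(\gamma J))\}$. Since $\gamma J\to\infty$ and $\kappa$ is arbitrary, (A.8) follows. Thus $f=\rho+o_P(\gamma)$.

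For the trace, take $y=Z/|Z|$ with $Z$ standard normal. Then $X=Z'\{(z-W_0)^{-1}-\rho\}Z/d$ is $o_P(\gamma)$. Given $W_0$, it is a Gaussian polynomial of degree 2 with mean $\bar f-\rho$, and hypercontractivity gives $EX^4\le81(EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge|\bar f-\rho|/2$ with conditional probability at least $1/324$. Hence $\bar f=\rho+o_P(\gamma)$.

Finally, $f$ and $\bar f$ are decreasing and convex above the spectrum. On a slightly larger range of $z$ we have $|\rho'|\asymp1/\gamma$ and $\rho''=O(\gamma^{-3})$. Values and difference quotients on a finite grid of spacing $\kappa\gamma^2$ give the uniform statements, on letting $\kappa\to0$. ∎

### A.4 Proof of Proposition 2

Given the labels, $Y_A=\sigma u+Z$, where $Z$ is standard normal and independent of $S$. Here $\sigma/\Delta$ is a linear combination of the labels whose squared coefficients sum to 1.

*Part 1.* Under the null, Hoeffding's inequality gives $\sigma^2\le6L\Delta^2$ except with probability $2e^{-3L}$. On that event,

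$$E\{e^{T_A(B)}\mid S,\text{labels}\}=\exp\{\sigma^2u'B(1-B)^{-1}u/2\}\le e^{3L\Delta^2/\epsilon}=e^{o(L)}.$$

Markov's inequality completes this part.

*Part 2.* It suffices to argue along subsequences. The selected grid indices will depend on the data only through $\lambda_{\max}(S)$. The law of $T_A(B)$ is then the same for every $u$, and we may take $u$ uniform.

Under $P_A$ we have $\sigma^2=s_A\{1+o_P(1)\}$. Put

$$H(B)=-\operatorname{tr}\{B+\log(1-B)\}\ge\tfrac12\operatorname{tr}B^2,\qquad G=\sigma^2u'Bu.$$

The conditional mean and variance of the quadratic form give

$$2T_A(B)=G-H(B)+O_P\{G^{1/2}+H(B)^{1/2}\}.\tag{A.9}$$

If $s_A>d$, choose $x\asymp N^3$ and $a\in[1/8,1/4]$ from the grid. Since $\operatorname{tr}S=O_P(Nd)$, all eigenvalues of $B$ are $a-o_P(1)$. Then $G=as_A\{1+o_P(1)\}$ and $H(B)\le a^2d$. Thus $T_A(B)\ge cd$ with high probability, which suffices. Assume from now on that $s_A\le d$.

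*Reduction to a rank-one perturbation.* Given the labels, $S=S_0+ww'$. Here $S_0$ is standard Wishart with $\nu=N-I-1$ degrees of freedom, and $w$ is independently normal with mean $\omega u$ and identity covariance, where

$$\omega^2=\Delta^2\Big\{N-n\sum_i(\bar e^i)^2\Big\}.$$

The mean of $n\sum_i(\bar e^i)^2/N$ is at most $1/n+s_A/(N\Delta^2)$. This is $O(\Delta^2)$, because $1\le s_A\le\min(kn\Delta^2,d)$. Hence $\omega^2=N\Delta^2\{1+O_P(\Delta^2)\}$ and $\nu=N\{1+O(\Delta^2)\}$. Also $d/\omega^2=O_P(\Delta^2)$. With $y=w/|w|$, (A.2) gives

$$W=\frac{S-\nu-d}{\sqrt{\nu d}}=W_0+\beta yy',\qquad\beta=\sqrt\theta+o_P(\gamma),\qquad(u'y)^2=1-o_P(1).$$

Lemma 2 applies to $W_0$ and $y$. Given $S_0$ and $w$, the component of $u$ orthogonal to $y$ has a uniform direction. Since $B^2\preceq B$ and $s_1\le d$, it follows that

$$s_1u'Bu\ge\{1-o_P(1)\}s_1y'By-O_P\{(s_1y'By)^{1/2}\}.\tag{A.10}$$

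*Choice of the matrix.* We will choose bounded $z_0\ge\lambda_{\max}(W)$ and $z_1\ge z_0+1/d$, and set

$$B^\circ=(z_1-z_0)(z_1-W)^{-1}.$$

This has the form used in Section 1.3, with $N^{-2}\le a\le1$ and $N^{-1}\le x\le N^2$. Round $x$ down to the grid, and round $(1-\epsilon)a$ down to the grid. The resulting $B\in\mathcal B$ satisfies

$$(1-\epsilon)^3B^\circ\preceq B\preceq(1-\epsilon)B^\circ.\tag{A.11}$$

The largest eigenvalue of $B$ contributes at most $\log(1/\epsilon)$ to $H(B)$. By interlacing, the others contribute at most $H\{(z_1-z_0)(z_1-W_0)^{-1}\}$. Evaluating this eigenvalue by eigenvalue gives

$$H(B)\le\log(1/\epsilon)+d\int_{z_0}^{z_1}(z-z_0)|\bar f'(z)|\,dz.\tag{A.12}$$

Define $z(t)=(1+\theta+t/d)/\sqrt\theta$. Equation (3) gives, for $t>0$,

$$\rho(z(t))=\sqrt\theta\{1-q(t)\},\qquad1-\sqrt\theta\,\rho(z(t))=\frac{t\{1-q(t)\}}{d\,q(t)}.\tag{A.13}$$

*Case 1: $\theta\le1$, or $s^*/d\ge c\gamma^2$.* Take $z_0=z(\epsilon s_1)$ and $z_1=z(s_1)$. Both exceed 2 by an amount of order $\gamma^2$. At both points $1-\sqrt\theta\rho\ge c\gamma$. For $\theta\le1$ this follows from $1-\rho\asymp\gamma$, and otherwise from (A.13) and $q(s_1)\le C\gamma$.

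By Lemma 2, $\beta f(z_0)<1$ with high probability, so $z_0>\lambda_{\max}(W)$. The identity $y'(z-W)^{-1}y=f/(1-\beta f)$, with (A.12) and (A.13), gives

$$s_1y'B^\circ y=(1-\epsilon)s_1q(s_1)+o_P(L),$$

$$H(B)\le\int_{\epsilon s_1}^{s_1}\{q(s_1)-q(t)\}\,dt+o_P(L).$$

The two main terms differ by $\int_{\epsilon s_1}^{s_1}q(t)\,dt$. From (A.9)–(A.11) and (A.1),

$$2T_A(B)\ge2K(s_1)-4\epsilon s_1q(s_1)-o_P(L)\ge2(1-8\epsilon)K(s_1)-o_P(L).$$

*Case 2: $\theta>1$ and $s^*/d=o(\gamma^2)$.* Here $\gamma\sim\theta-1$ and $2K(s_1)\sim s_1(1-1/\theta)$. At $z=z(0)$ we have $z-2\asymp\gamma^2$, $\rho=\theta^{-1/2}$, and $|\rho'|=1/(\theta-1)$.

By Lemma 2, the equation $\beta f(z)=1$ has a root $z_0=z(0)+o_P(\gamma^2)$ above the spectrum of $W_0$. This root is $\lambda_{\max}(W)$. Its unit eigenvector $v$ is proportional to $(z_0-W_0)^{-1}y$, so

$$(v'y)^2=\{\beta^2|f'(z_0)|\}^{-1}=(1-1/\theta)\{1+o_P(1)\}.\tag{A.14}$$

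Take $z_1=z_0+1/d$. Then $B^\circ\succeq vv'$, and (A.12) gives $H(B)=O_P(1)$. From (A.9)–(A.11), $T_A(B)\ge(1-3\epsilon)K(s_1)-o_P(L)$.

Since $K(s_1)\asymp L$, Part 2 follows in both cases. ∎

### A.5 Proofs of Theorems 1 and 2

For Theorem 2, there are at most $e^L$ sets $A$ and $e^{o(L)}$ grid points. Part 1 of Proposition 2 and a union bound show that the level tends to 0. For the power, apply Part 2 with $s_1=(1+\eta)s^*$. By convexity,

$$(1-9\epsilon)K(s_1)\ge(1-9\epsilon)(1+\eta)L>(1+\epsilon)L.$$

For Theorem 1, write $\Lambda_A=dP_A/dP_0$. We first show that, if $1\le|A|\le k$ and $s_A\le s^*$, then

$$\log\Lambda_A=K(s_A)+o_P(L)\quad\text{under }P_A.\tag{A.15}$$

Abbreviate $K=K(s_A)$. Because $P_A(\log\Lambda_A<-t)\le e^{-t}$, the negative part of $\log\Lambda_A$ has mean at most 1. If $s_A=o(s^*)$, then $K=o(L)$, and (A.15) follows from Proposition 1.

Otherwise, pass to a subsequence with $s_A\asymp s^*$ and apply Proposition 2 with $s_1=s_A$. A change of measure gives

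$$P_A\{\log\Lambda_A\le(1-10\epsilon)K\}\le o(1)+e^{(1-10\epsilon)K}P_0\{T_A(B)\ge(1-9\epsilon)K\}\to0.$$

As $\epsilon$ is arbitrary, the negative part of $\log\Lambda_A-K$ has mean $o(L)$. By Proposition 1, so does its positive part. This proves (A.15).

We finish with a truncated second moment argument, as in Butucea and Ingster (2013). Let $\mathcal U$ record all observations up to sign. Under $P_0$, the signs are independent and fair given $\mathcal U$, and the posterior of $u$ depends only on $\mathcal U$. Moreover,

$$\Lambda_A=\Big\langle\prod_{i\in A}\prod_{j=1}^n\{1+\delta\tanh(\Delta x'\xi^i_j)\}\Big\rangle_0.$$

Averaging over the sign of an observation removes its factor. Hence, with $A_0=A\cap A'$,

$$E_0(\Lambda_A\Lambda_{A'}\mid\mathcal U,\text{ signs in }A_0)=\Lambda_{A_0}^2.\tag{A.16}$$

For $|A|=k$, let $\tilde\Lambda_A$ equal $\Lambda_A$ if

$$\Lambda_{A_0}\le I^{(1-\eta/2)|A_0|}\quad\text{for every nonempty }A_0\subseteq A,$$

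and 0 otherwise. The law of $\Lambda_{A_0}$ is the same under $P_A$ and $P_{A_0}$. Convexity gives $K(s_{A_0})\le(1-\eta)|A_0|\log I$. By (A.15), therefore, $E_0\tilde\Lambda_A\to1$.

If $|A\cap A'|=j$, then (A.16) gives $E_0(\tilde\Lambda_A\tilde\Lambda_{A'})\le I^{(1-\eta/2)j}$. For $j\ge1$, the proportion of such pairs is $O(I^{-j})$. Thus the average of the $\tilde\Lambda_A$ has mean $1-o(1)$ and second moment at most $1+o(1)$.

It follows that the average of the $\Lambda_A$ tends to 1 in $L^1(P_0)$. The total variation distance between $P_0$ and the uniform mixture of the $P_A$ tends to 0, so every test is powerless. ∎

### A.6 Proof of Theorem 3

Let $M$ be the posterior second moment of a uniform $u$ given the background sample $\xi_1,\dots,\xi_N$. We first show that every profile rule is powerless if $s\|M\|=o_P(L)$.

The conditional mean of $(\hat v'u)^2$ is at most $\|M\|$, so $s(\hat v'u)^2=o_P(L)$. Reveal $u$ after $\hat v$ has been chosen, and condition on $u$ and the background sample. The projected regions are independent univariate mixtures with means $\pm\Delta_1$, where $\Delta_1=\Delta\hat v'u$.

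One projected observation $X$ has likelihood ratio $1+\delta\tanh(\Delta_1X)$. Its divergence is at most $\delta^2E_0\tanh^2(\Delta_1X)\le2\delta^2\Delta_1^2$. By Markov's inequality, the log likelihood ratio of any set of at most $k$ anomalous regions is $o_P(L)$. Conditional independence supplies the analogue of (A.16), and the truncation argument of Appendix A.5 applies.

*Part 1.* It suffices to prove $\|M\|=O_P(1/d)$. The log posterior density has Euclidean gradient $g(x)=\Delta\sum_j\xi_j\tanh(\Delta x'\xi_j)$. Put $\Xi=\Delta^2(\sum_j\xi_j\xi_j'-N)$. Then $(1-xx')g(x)=(\Xi-d\theta)x+\zeta(x)$, where

$$\zeta(x)=(d\theta-x'\Xi x)x+\Delta\sum_j(1-xx')\xi_j\{\tanh(\Delta x'\xi_j)-\Delta x'\xi_j\}.$$

At $x=u$, the first coefficient has mean 0 and variance $O(N\Delta^4)=O(d)$. In the sum, $(1-uu')\xi_j$ is centered normal and independent of $u'\xi_j$. The second term therefore has mean square $O(Nd\Delta^8)=O(d^3/N)=O(d)$. Hence $E\langle|\zeta(x)|^2\rangle=E|\zeta(u)|^2=O(d)$.

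Let $v$ be a leading unit eigenvector of $M$. Integration by parts with the tangent field $(v'x)(1-xx')v$ gives

$$\|M\|\{d(1+\theta)-v'\Xi v\}=1+\langle(v'x)\,v'\zeta(x)\rangle\le1+O_P(\sqrt d)\|M\|^{1/2}.$$

The matrix $\sum_j\xi_j\xi_j'$ has the rank-one decomposition of Appendix A.4, with $\nu=N-1$ and $\omega^2=N\Delta^2$. Since $\limsup\theta<1$, Lemma 2 gives $\beta f(z)<1$ with high probability for every fixed $z>2$. Thus $\lambda_{\max}(\Xi)\le d\{2\sqrt\theta+o_P(1)\}$. The factor in braces is at least $d\{(1-\sqrt\theta)^2-o_P(1)\}$, and so $\|M\|=O_P(1/d)$.

*Part 2.* Apply (A.4) at stage 0, with $\theta=1$ and $\Delta^2\le d^{-1/2}$. Since $\operatorname{tr}M=1$, we have $U\le(E\operatorname{tr}M^3)^{1/2}$. Therefore

$$E\operatorname{tr}M^3\le1/d+C(E\operatorname{tr}M^3/d)^{1/2}.$$

It follows that $E\operatorname{tr}M^3=O(1/d)$ and $\|M\|=O_P(d^{-1/3})$.

*Part 3.* Let $\hat v$ be the leading eigenvector of $\sum_j\xi_j\xi_j'$. The calculation of (A.14) gives $(\hat v'u)^2=1-1/\theta+o_P(1)$. Reject when $\max_{|A|=k}(\hat v'Y_A)^2>(2+\eta)L$.

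Under the null, each $\hat v'Y_A$ is sub-Gaussian with variance proxy $1+\Delta^2$, so the level tends to 0. For the anomalous set, $(\hat v'Y_A)^2\ge2(1+\eta)L\{1-o_P(1)\}$ by Corollary 1. ∎
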